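# Bilevel Learning with Warm-Started Inexact Hypergradients Can Converge to a Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salehi, Mukherjee, Roberts and Ehrhardt proved stationarity rates for inexact stochastic gradient descent (ISGD) in bilevel learning, with step sizes of order $k^{-q}$ and lower-level tolerances of order $k^{-p}$. We show that their guarantee cannot be strengthened to saddle avoidance, or even to a decrease of the loss. Take any $m$ smooth sample losses that are bounded together with their derivatives. Take any nondegenerate stationary point of their mean with between one and $m$ directions of negative curvature. We construct a Tikhonov denoising problem with these losses, up to a constant, on which warm-started ISGD converges to that point. This happens from an open set of initial states, with probability arbitrarily close to one, if the initial step is small and the initial tolerance is loose. The lower-level solver may be any method that checks its stopping test before each iteration and begins with a gradient step of standard length. For $0<q<1$, the result covers $p<q/2$, which includes the rate-optimal schedule. It covers every $p>0$ if the sampling noise vanishes at the point. With one parameter, the iterates can climb from near a global minimizer to a global maximizer. For $1/2<q<1$, one extra lower-level step per visit removes the trap whenever the noise excites a direction of negative curvature.

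## I. Introduction

Bilevel learning fits the parameters of a variational reconstruction method to training images. With $m$ samples, it solves

$$
\min_{\theta\in\mathbb R^d} f(\theta)=\frac1m\sum_{i=1}^m f_i(\theta),\qquad f_i(\theta)=g_i(\hat x_i(\theta)),\qquad \hat x_i(\theta)=\arg\min_x h_i(x,\theta). \tag{1}
$$

A basic instance is denoising with a learned Tikhonov regularizer:

$$
h_i(x,\theta)=\|x-y_i\|^2+x^\top W(\theta)x,\qquad g_i(x)=\|x-x_i^*\|^2,\qquad W(\theta)\succ0. \tag{2}
$$

Salehi et al. [1] analyze ISGD, which solves each sampled lower-level problem to a certified tolerance. For $1/2<q<1$ and any $p>0$, they bound the smallest expected squared gradient norm along the run. Their rate-optimal choice is $p=1/4$ with $q$ slightly above $1/2$. They also advocate warm starts and a loose initial tolerance.

Exact stochastic gradient descent has a further property: under mild conditions it does not converge to a point of negative curvature. We ask whether ISGD inherits this property when its errors come from an ordinary solver. It does not, even for (2) with an almost perfectly conditioned lower level.

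### A. Related work

Noise-driven avoidance of unstable points goes back to Pemantle [2] and Brandière and Duflo [3]. Raimond and Tarrès [4] allow square-summable errors. At repelling points they also allow a bias of order $\alpha_k^{\upsilon}$ with $\upsilon>1/2$, where $\alpha_k$ is the step size. Hsieh et al. [5] allow a bias of order $\alpha_k$. Without exciting noise, random initialization suffices for exact gradient descent [6] and exact stochastic gradient descent [7]. In bilevel optimization, Huang et al. [8] escape saddles using perturbations and sufficiently accurate inner solves.

Known failures of a related kind have other causes. Subgradient methods can converge to nonminimal points of nonsmooth functions [9]. Gradient descent–ascent has spurious attractors [10], which separation of time scales removes apart from degenerate cases [11]. Warm starts bias the outcome when the lower-level solution is not unique [12]. Our problem is smooth, its lower-level solution is unique, and the ratio of outer to inner step size tends to zero.

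Reusing information until a test fails also underlies lazy gradient methods [13]. Our construction makes the solver implement a threshold recurrence with memory, of the type introduced by Caianiello [14]. We know of no earlier result in which a standard solver, stopped at a vanishing tolerance, turns a maximum of (1) into an attractor.

### B. Contributions

Lemma 1 shows that a warm start can store the last five displacements of a parameter, and that the approximate hypergradient can read them. Theorem 1 uses this memory to trap ISGD at any prescribed nondegenerate saddle or maximum of index at most $m$. The sample losses are preserved up to a constant, so no condition on those losses can exclude the trap while allowing such a point.

The same problem attains the accuracy-limited rate of [1] (Corollary 1). Proposition 1 derives from [4] a remedy for noise-excited saddles that needs no additional gradient evaluation.

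## II. The method

Assume $\mu I\preceq\nabla_{xx}^2h_i\preceq L_hI$. The approximate hypergradient at a lower-level point $x$ is

$$
z_i(x,\theta)=-\nabla^2_{\theta x}h_i(x,\theta)\,[\nabla^2_{xx}h_i(x,\theta)]^{-1}\nabla g_i(x).
$$

We solve the linear system exactly, so the lower-level point is the only source of error. As in [1], the bound $\|x-\hat x_i(\theta^k)\|\le\delta_k$ is certified by the test

$$
\|\nabla_xh_i(x,\theta^k)\|\le\mu\delta_k. \tag{3}
$$

**Algorithm 1: ISGD with per-sample warm starts**

1. Input: $\theta^0$, stored points $x_1^0,\dots,x_m^0$, step sizes $\alpha_k$, tolerances $\delta_k$. Repeat steps 2–4 for $k=0,1,\dots$
2. Draw a sampling vector $v^k$.
3. For each $i$ with $v_i^k\ne0$, run the solver from $x_i^k$ until (3) holds, and store the result as $x_i^{k+1}$. For the other samples, set $x_i^{k+1}=x_i^k$.
4. Set $\theta^{k+1}=\theta^k-\frac{\alpha_k}{m}\sum_iv_i^kz_i(x_i^{k+1},\theta^k)$.

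Sample $i$ is *visited* when $v_i^k\neq0$. It is *refreshed* when, in addition, $x_i^k$ fails (3).

## III. Convergence analysis

*Sampling model.* The vectors $v^k$ are i.i.d. and independent of the past, with $0\le v_i^k\le\bar v$ and $\mathbb Ev_i^k=1$. This covers mini-batches and full batches. Write $f_v=\frac1m\sum_iv_if_i$.

*Notation.* Let $\mathcal E_K=\min_{k<K}\mathbb E\|\nabla f(\theta^k)\|^2$. The noise level at a stationary point $\theta^*$ is $\sigma=\operatorname{ess\,sup}\|\nabla f_v(\theta^*)\|$. It is zero for full batches, and also when $\theta^*$ is stationary for every sample. The longer proofs are in the supplementary material.

**Assumption 1 (prescribed losses).** The functions $\phi_1,\dots,\phi_m:\mathbb R^d\to\mathbb R$ are smooth and bounded, with bounded derivatives of each order. Their mean has a stationary point $\theta^*$ whose Hessian is invertible and has $\iota$ negative eigenvalues, where $1\le\iota\le m$.

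**Assumption 2 (solver).** The solver returns its first iterate satisfying (3), counting the warm start as an iterate. Its first iteration is $x\mapsto x-\beta\nabla_xh_i(x,\theta^k)$, where $\beta\in[1/L_h,1/\mu]$ may be chosen adaptively.

On (2), this includes gradient descent with step $1/L_h$, exact line search, or Barzilai–Borwein step lengths. It also includes conjugate gradients and Nesterov's method, restarted at each call.

**Assumption 3 (schedules).** We have $\alpha_k=\alpha_0(k+1)^{-q}$ and $\delta_k=\delta_0(k+1)^{-p}$, with $0<q<1$ and $p>0$. Either $p<q/2$ or $\sigma=0$.

### A. From warm starts to hypergradient error

Translate and rotate so that $\theta^*=0$ and the Hessian is diagonal, with its negative entries first. Sample $i\le\iota$ will control coordinate $\theta_i$.

Fix $a,G,\bar R>0$. Choose a smooth compactly supported function $\omega$ with $\omega(t)=t$ for $|t|\le\bar R$. Set $\omega_i(\theta)=\omega(\theta_i)$ for $i\le\iota$, and $\omega_i=0$ otherwise. For a small $s>0$, let

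$$
N=s\operatorname{diag}(0,1,\dots,5),\qquad D=I-N,\qquad u=6^{-1/2}(1,\dots,1)^\top.
$$

The vectors $u,Nu,\dots,N^5u$ form a basis of $\mathbb R^6$, by the Vandermonde determinant. Define

$$
S(r)=r_1-2r_2+r_3-3r_4+3r_5,\qquad \Lambda(r)=a\,(r_0-G\,S(r)).
$$

Let $c\in\mathbb R^6$ be the unique vector such that

$$
-2\Big\langle u+Dc,\ \sum_{l=0}^5r_lN^lu\Big\rangle=m\Lambda(r)\quad\text{for all }r. \tag{4}
$$

For a large $M$, put $\psi_i=M\big(\sqrt{M^2+\phi_i-\omega_i^2}-M\big)$ and

$$
P_i(\theta)=\begin{pmatrix}D^{-1}&\omega_iu/M&\omega_ic/M\\ \omega_iu^\top/M&1&\psi_i/M^2\\ \omega_ic^\top/M&\psi_i/M^2&1\end{pmatrix}.
$$

An image consists of $m$ blocks of eight pixels. Set

$$
P=\operatorname{diag}(P_1,\dots,P_m),\qquad W=2P^{-1}-I,\qquad y_i=(0,2M,0),\qquad x_i^*=(0,M,-M). \tag{5}
$$

Here $y_i$ and $x_i^*$ are supported in block $i$, and their leading zero belongs to $\mathbb R^6$.

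Write the lower-level error of sample $i$ as

$$
e=\hat x_i(\theta)-x=\sum_{l=0}^5r_lN^lu+s\,r_\perp.
$$

The sum occupies the first six pixels of block $i$, and $r_\perp$ occupies all other pixels. We call $r=(r_0,\dots,r_5;r_\perp)$ the *register* and set $|r|=\max\{|r_0|,\dots,|r_5|,\|r_\perp\|\}$.

**Lemma 1.** Let Assumption 1 hold and let $\eta>0$. Choose $s$ small enough and then $M$ large enough. Then (5) defines a problem of the form (2), with $f_i=\phi_i+M^2$, $\mu=4(1-6s)$ and $L_h=4(1+s)$, and the following hold.

- **(R1)** The test reads $r_0$: $\big|\,\|\nabla_xh_i\|/\mu-|r_0|\,\big|\le\eta|r|$.
- **(R2)** Moving $\theta$ to $\theta'$ with $x$ fixed adds $(\omega_i(\theta')-\omega_i(\theta),0,\dots,0;0)$ to $r$, up to an error of at most $\eta\|\theta'-\theta\|_\infty$.
- **(R3)** A gradient step with $\beta\in[1/L_h,1/\mu]$ maps $r$ to $(0,r_0,\dots,r_4;0)$, up to an error of at most $\eta|r|$.
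- **(R4)** If $\|e\|\le\bar R$, then $\|z_i-\nabla f_i-m\Lambda(r)\nabla\omega_i\|\le\eta\|e\|$.

Moreover, $\|z_i-\nabla f_i\|\le C(\|e\|+\|e\|^2)$ for all $x$ and $\theta$.

**Remark 1.** By the last bound, the hypergradient error of Algorithm 1 is deterministically $O(k^{-p})$. For $1/2<q<1$ and small $\alpha_0$, the problem therefore satisfies all hypotheses of [1, Theorem 1].

*Proof strategy.* Between refreshes, the term $ar_0$ holds $\theta_i$ near its position at the last refresh. Because $k\alpha_k\to\infty$, the parameter settles much faster than the tolerance shrinks. Eventually the test fails and the register shifts. The weights in $S$ then force four more refreshes in quick succession. Of the five displacements, two go downhill and three go uphill, each by about one tolerance. At the end $S$ is nearly zero, and the parameter waits again.

**Theorem 1.** Let Assumption 1 hold, fix the sampling distribution, and let $\bar\kappa>1$. There are a problem (2) on $\mathbb R^{8m}$ and an open set $U$ with $\theta^*\in\overline U$, such that $L_h/\mu\le\bar\kappa$, $f_i=\phi_i+\text{const}$, and the following holds.

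Let $(p,q)$ satisfy Assumption 3, let $\theta^0\in U$, and let $\nu\in(0,1)$. There are $\bar\alpha,C_1>0$ such that, whenever

$$
\alpha_0\le\bar\alpha,\qquad \delta_0\ge C_1\alpha_0^{-p/(1-q)}\|\theta^0-\theta^*\|,\qquad \max_i\|x_i^0-\hat x_i(\theta^0)\|\le\frac{\|\theta^0-\theta^*\|}{C_1}, \tag{6}
$$

Algorithm 1 with any solver obeying Assumption 2 satisfies, with probability at least $1-\nu$,

$$
\|\theta^k-\theta^*\|\le C_1\delta_k,\qquad \|\nabla f(\theta^k)\|\ge\frac{\|\theta^0-\theta^*\|}{C_1(k+1)^p}\qquad\text{for all }k\ge0. \tag{7}
$$

The constant $C_1$ does not depend on $\theta^0$. If $\sigma=0$, neither does $\bar\alpha$. The problem can be chosen to have either of these further properties:

- **(a)** $U$ fills any prescribed fraction less than one of a small cube centered at $\theta^*$.
- **(b)** If $d=1$ and $I\ni\theta^*$ is a given compact interval containing no other stationary point, then $U\supset I\setminus\{\theta^*\}$.

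### B. Consequences for the decay regimes

**Corollary 1.** In the setting of Theorem 1, $\mathcal E_K=\Omega(K^{-2p})$. If $1/2<q<1$, $2p<1-q$, and $\alpha_0$ is small enough, then $\mathcal E_K=\Theta(K^{-2p})$.

*Proof.* Square the second bound in (7) and take expectations. The matching upper bound is [1, Corollary 1], which applies by Remark 1. ∎

*Interpretation.* The rate-optimal schedule has $p=1/4<q/2$, so it can be trapped at any noise level.

When $\sigma=0$, no polynomial tolerance is safe. Given any $p,\delta_0>0$ and a small $\alpha_0$, the condition on $\delta_0$ in (6) holds for all $\theta^0\in U$ near $\theta^*$. Random initialization therefore does not give the almost sure avoidance that it gives for exact gradients [6], [7].

When $\sigma>0$ and $1/2<q<1$, Theorem 1 cannot be extended to $p>q/2$. The conditional bias is then $O(\alpha_k^{p/q})$ with $p/q>1/2$, and [4, Proposition 2.2.2] excludes convergence to a nondegenerate maximum.

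### C. A remedy without extra gradient evaluations

The test (3) has already computed a lower-level gradient. It suffices to use that gradient even when the test succeeds.

**Proposition 1.** Consider any problem (1) with smooth $g_i,h_i$ and $\mu I\preceq\nabla^2_{xx}h_i\preceq L_hI$. Use polynomial schedules with $1/2<q<1$ and any $p>0$. Modify Algorithm 1 so that, when the first point $x$ satisfying (3) is found, it stores

$$
x_i^{k+1}=x-\nabla_xh_i(x,\theta^k)/L_h.
$$

Let $\theta^*$ be stationary. Suppose that, with positive probability, $\nabla f_v(\theta^*)$ has a nonzero projection onto the negative eigenspace of $\nabla^2f(\theta^*)$. Then $\mathbb P(\theta^k\to\theta^*)=0$.

## IV. An example

Take $d=1$ and two losses,

$$
\phi_1(\theta)=\cos\theta+\sin\theta,\qquad \phi_2(\theta)=\cos\theta-\sin\theta,
$$

with one sample drawn uniformly at each iteration. Theorem 1(b), with $I=[-3.1,3.1]$, gives a denoising problem on 16 pixels. Its objective is $\cos\theta$ plus a constant, and its lower-level condition number is at most $1.01$.

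Start at $\theta^0=3.1$, where the loss is within $10^{-3}$ of its global minimum, with exact lower-level solutions. Use $p=1/4$ and any $q\in(1/2,1)$. For small $\alpha_0$ and then large $\delta_0$, ISGD converges to the global maximizer $0$ with probability at least $0.99$. With the extra step of Proposition 1, this probability is zero.

If instead $\phi_1=\phi_2=\cos\theta$, then $\sigma=0$. The same climb then occurs for every $p>0$, including summable tolerances.

## V. Conclusion and Future Work

Under the hypotheses of [1], ISGD can converge to a maximum, and its accuracy-limited rate cannot be improved. Both effects occur in Tikhonov denoising with a standard warm-started solver.

Our regularizer is designed for this purpose and has large constants. We do not claim that the effect occurs for the architectures or the implementation tested in [1]. It remains to identify which regularizer families exclude it, and to treat constant step sizes and Adam.

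# Supplementary material

## Appendix A. Proof of Lemma 1

Constants in $O(s)$ are absolute. Constants in $O(1/M)$ may depend on everything chosen before $M$, but not on $x$ or $\theta$.

The functions $\psi_i$ and their gradients are bounded uniformly for large $M$. Hence $\partial_jP=O(1/M)$ and

$$
H:=P^{-1}=H_\infty+O(1/M),
$$

where $H_\infty$ has blocks $\operatorname{diag}(D,1,1)$. For large $M$, this gives $(1-6s)I\preceq H\preceq(1+s)I$. Thus $W\succ0$, and $\nabla_{xx}^2h_i=4H$ has the stated bounds.

Since $\nabla_xh_i=4Hx-2y_i$, the solution is

$$
\hat x_i=Py_i/2=(\omega_iu,\ M,\ \psi_i/M)
$$

in block $i$, and zero elsewhere. It follows that $f_i=\omega_i^2+(M+\psi_i/M)^2=M^2+\phi_i$. The same formula gives (R2).

We have $\nabla_xh_i=-4He$ and $\|e\|=|r_0|+O(s)|r|$. This proves (R1).

A gradient step multiplies $e$ by

$$
I-4\beta H=(I-H_\infty)+(1-4\beta)H_\infty+O(1/M),\qquad 1-4\beta=O(s).
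$$

On the six register pixels, $I-H_\infty=N$. This matrix shifts the basis $N^lu$, and Cayley–Hamilton gives $N^6u=\sum_{l=1}^5O(s^{6-l})N^lu$. On the other pixels, $\|I-H_\infty\|\le5s$. So $I-H_\infty$ acts as the shift in (R3), up to $O(s)|r|$. In particular, $H_\infty$ is bounded by an absolute constant in the register norm. This proves (R3).

Finally, $\partial_jH=-H(\partial_jP)H$ gives $(z_i)_j=2(Hx)^\top\partial_jP\,(x-x_i^*)$. Substituting $x=\hat x_i-e$ yields

$$
(z_i-\nabla f_i)_j=-e^\top\partial_jP\,y_i-2(He)^\top\partial_jP\,(\hat x_i-x_i^*)+2(He)^\top\partial_jP\,e.
$$

The two vectors below are supported in block $i$ and satisfy

$$
\partial_jP\,y_i=(2\partial_j\omega_i\,u,0,0)+O(1/M),\qquad \partial_jP\,(\hat x_i-x_i^*)=(\partial_j\omega_i\,c,0,0)+O(1/M).
$$

By (4),

$$
z_i-\nabla f_i=m\Lambda(r)\nabla\omega_i+O\big((\|e\|+\|e\|^2)/M\big).
$$

This proves (R4) and the final bound. ∎

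## Appendix B. Auxiliary results and proof of Theorem 1

### A. Initial points and constants

Let $\lambda_j$ be the absolute values of the Hessian eigenvalues at $\theta^*=0$. Fix $\gamma\in(0,1/2]$ and constants $0<\lambda\le L$ with $\lambda\le\min_j\lambda_j$.

For $\theta^0\ne0$, put $R=\|\theta^0\|_\infty$. Call $\theta^0$ *admissible* if $|\theta_i^0|>\gamma R$ for all $i\le\iota$, and

$$
\lambda\le-\frac{\partial_if(\theta)}{\theta_i}\le L\quad(i\le\iota),\qquad |\partial_jf(\theta)-\lambda_j\theta_j|\le\frac{\lambda_j}4\|\theta\|_\infty\quad(j>\iota) \tag{8}
$$

holds at every $\theta$ with

$$
0<\|\theta\|_\infty\le(1+\gamma)R,\qquad \operatorname{sign}(\theta_i^0)\,\theta_i\ge\frac{\gamma\lambda}{64L}\|\theta\|_\infty\quad(i\le\iota).
$$

For (a), take $\lambda=\frac12\min_j\lambda_j$ and $L=2\max_j\lambda_j$. By Taylor's theorem, for small $R_*$ every point of

$$
U=\{\theta:\ \|\theta\|_\infty<R_*,\ |\theta_i|>\gamma\|\theta\|_\infty\text{ for }i\le\iota\}
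$$

is admissible. This set fills at least a fraction $1-\iota\gamma$ of the cube.

For (b), enlarge $I$ slightly to an open interval and remove $0$ to obtain $U$. For small $\gamma$, the function $-f'(\theta)/\theta$ extends to a positive continuous function on $(1+\gamma)\overline U$. Its minimum and maximum serve as $\lambda$ and $L$.

In both cases, set

$$
b=5/\gamma^2,\qquad a=4Lb,\qquad B=4a/\lambda,\qquad G=B+3,\qquad \bar R=2\sup_U\|\theta\|_\infty.
$$

From now on, constants in $O(\cdot)$ depend only on $\gamma,\lambda,L,d,m,\bar v$. Choose $\eta$ small in terms of these quantities. Then apply Lemma 1 with $s$ small enough that $L_h/\mu\le\bar\kappa$. The problem is now fixed.

Constants denoted by $C$ may also depend on the problem and on $p,q$. They may depend on $R$ only if $\sigma>0$.

Fix $\theta^0\in U$. On $\|\theta\|_\infty\le\bar R$, properties (R1)–(R4) are unchanged if we reverse both $\theta_i$ and the register of sample $i$. We may therefore assume $\theta_i^0>0$ for $i\le\iota$.

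We first analyze the run with the clipped tolerance $\min\{\delta_k,R/b\}$, and denote this tolerance by $\delta_k$ until the last paragraph of the proof. For large $C_1$, condition (6) gives

$$
\delta_0=R/b,\qquad \delta_k\ge(R/b)(k+1)^{-p},\qquad \delta_{k+1}\ge(1-\eta\alpha_k)\delta_k. \tag{9}
$$

Indeed, the clipped tolerance is constant until $(k+1)^{1-q}\ge p/(\eta\alpha_0)$. Afterwards its relative decrease is at most $p/(k+1)\le\eta\alpha_k$. For large $C_1$, all initial registers also have norm at most $\eta\delta_0$. Neither requirement on $C_1$ involves $R$.

### B. Control of the sampling noise

Let $r^{i,k}$ and $\tilde r^{i,k}$ be the registers of sample $i$ at $\theta^k$, before and after step 3. Put $R_k=\min\{R,B\delta_k\}$. Let $\tau$ be the first time at which one of the following bounds fails:

$$
\|\theta^k\|_\infty\le(1+\gamma)R_k,\qquad \theta_i^k\ge\tfrac12\gamma b\,\delta_k,\qquad |r^{i,k}|\le2B\delta_k\qquad(i\le\iota). \tag{10}
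$$

They hold at $k=0$. Since $B=16bL/\lambda$, they imply (8) at $\theta^k$.

Suppose that sample $i\le\iota$ is refreshed at time $k<\tau$. By (R3) and (R1), its first gradient step gives $\|\nabla_xh_i\|/\mu=O(\eta\delta_k)<\delta_k$. Thus each such refresh consists of exactly one shift.

Every point used in step 4 has lower-level error at most $\delta_k$. For $k<\tau$, (R4) therefore gives

$$
\theta^{k+1}=\theta^k-\alpha_k\Big[\nabla f_{v^k}(\theta^k)+\sum_{i\le\iota}v_i^k\Lambda(\tilde r^{i,k})\mathbf 1_i+O(\eta\delta_k)\Big], \tag{11}
$$

where $\mathbf 1_i$ is the $i$th coordinate vector. Define the martingale differences

$$
\zeta^k=\nabla f(\theta^k)-\nabla f_{v^k}(\theta^k)-\sum_{i\le\iota}(v_i^k-1)\Lambda(r^{i,k})\mathbf 1_i\qquad(k<\tau),
$$

and set $\zeta^k=0$ for $k\ge\tau$. Both $\zeta^k$ and the bracket in (11) have norm at most $C(\sigma+\delta_k)$.

Let $a_j=a$ for $j\le\iota$ and $a_j=\lambda_j$ otherwise. Assume $\alpha_0\le1$ and $a_j\alpha_0\le1$ for all $j$. Define

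$$
\xi_j^0=0,\qquad \xi_j^{k+1}=(1-a_j\alpha_k)\xi_j^k+\alpha_k\zeta_j^k.
$$

**Lemma 2.** If $\alpha_0$ is small enough, then with probability at least $1-\nu$ the following hold.

1. For all $k$, $\|\xi^k\|_\infty\le\eta\delta_k$.
2. For $k<\tau$, $\|\theta^{k+1}-\theta^k\|_\infty\le\eta\delta_k$.
3. For $i\le\iota$ and $k\le\tau$, $|r_0^{i,k}|\le(1+O(\eta))\delta_k$. At a refresh with $k<\tau$, $|r_0^{i,k}|=(1+O(\eta))\delta_k$.

The bound on $\alpha_0$ is uniform over nonincreasing tolerances satisfying (9). It is independent of $R$ if $\sigma=0$.

*Proof.* Put $\chi=q$ if $\sigma=0$, and $\chi=q-2p$ otherwise. Assumption 3 gives $\chi>0$, and (9) gives

$$
\alpha_k(1+\sigma/\delta_k)^2\le C\alpha_0(k+1)^{-\chi}. \tag{12}
$$

The variable $\xi_j^k$ is a sum of bounded martingale differences with deterministic weights. Azuma's inequality yields

$$
\mathbb P(|\xi_j^k|>\eta\delta_k)\le2\exp\big(-\eta^2/(2V_k)\big),
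$$

where $\delta_k^2V_k$ is the sum of the squared bounds on its terms. For $\eta\le\lambda/2$, we have $(1-a_j\alpha_k)\delta_k/\delta_{k+1}\le1-\lambda\alpha_k/2$. Hence

$$
V_0=0,\qquad V_{k+1}\le(1-\lambda\alpha_k/2)V_k+C\alpha_k\alpha_0(k+1)^{-\chi}.
$$

This first gives $V_k\le C\alpha_0$. Iterating from $\lfloor k/2\rfloor$ and using $e^{-t}\le t^{-1/2}$ then gives, for $k\ge1$,

$$
V_k\le C\alpha_0\big(e^{-\alpha_0k^{1-q}/C}+k^{-\chi}\big)\le C\sqrt{\alpha_0}\,k^{-\min\{\chi,(1-q)/2\}}.
$$

For small $\alpha_0$, a union bound proves the first claim with failure probability at most $\nu/2$.

Each sample is visited with probability at least $1/\bar v$. Put $T_k=\lceil\bar v\log(4m(k+1)^2/\nu)\rceil$. With probability at least $1-\nu/2$, every sample is visited in every interval $(k,k+T_k]$.

By (12), we can make $CT_k\alpha_k(1+\sigma/\delta_k)\le\eta$ for all $k$. Over such an interval, stopped at $\tau$, the parameter moves by at most $\eta\delta_k$. The tolerance stays above $(1-\eta)\delta_k$. This proves the second claim.

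At time zero and after each visit before $\tau$, (3) and (R1) give $|\tilde r_0^{i,k}|\le(1+O(\eta))\delta_k$. Property (R2) carries this bound to the next visit, or to $\tau$. At a refresh, failure of (3) gives the matching lower bound. ∎

### C. The cycle of five refreshes

Work on the event of Lemma 2. Fix $i\le\iota$ and omit it from the register notation.

Say that a *cycle starts* at $j<\tau$ if $j$ is zero or a refresh time of sample $i$, and $\vartheta=\theta_i^j$ satisfies

$$
\vartheta\le R,\qquad \gamma b\,\delta_j\le\vartheta\le(B-\tfrac12)\delta_j,\qquad |\tilde r^j-\delta'(0,-1,-1,-1,1,1;0)|\le C_0\eta\vartheta \tag{13}
$$

for some $\delta'\in[0,\vartheta/2]$. The constant $C_0=O(1)$, with $C_0\geq 1$, is fixed in the next proof. A cycle starts at zero, with $\delta'=0$.

**Lemma 3.** Suppose that a cycle starts at $j$. Let $j'$ be the fifth subsequent refresh, or infinity if there is none. For $j<k\le\min\{j',\tau\}$,

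$$
|\theta_i^k-\vartheta|\le\tfrac25\gamma\vartheta,\qquad \vartheta\le(1+O(\eta))B\delta_k,\qquad |r^k|\le\vartheta. \tag{14}
$$

If $j'<\tau$, a new cycle starts at $j'$.

*Proof.* Write $t_k=\sum_{l<k}\alpha_l$. Since $\delta_k\le\delta_j\le\vartheta$, every error of order $\eta\delta_k$ is $O(\eta\vartheta)$.

*Motion between refreshes.* Let $n$ be $j$ or one of the next four refresh times. Let $n<k\le\tau$, with no refresh strictly between $n$ and $k$. By (10) and Lemma 2, $\|\theta^k-\theta^n\|_\infty=O(\vartheta)$. Thus

$$
r^k=\tilde r^n+(\theta_i^k-\theta_i^n,0,\dots,0;0)+O(\eta\vartheta),\qquad \tilde r_0^n=O(\eta\vartheta). \tag{15}
$$

The first identity is (R2). The second is (R3), or the initial condition if $n=0$.

Put $\Delta_l=\theta_i^l-\theta_i^n$. For $n<l<k$, equation (11) becomes

$$
\Delta_{l+1}=(1-a\alpha_l)\Delta_l+a\alpha_l\Big[GS(\tilde r^n)-\frac{\partial_if(\theta^l)}a+O(\eta\vartheta)\Big]+\alpha_l\zeta_i^l.
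$$

Subtract the recursion for $\xi_i^l$, and use Lemma 2 to bound $\xi_i^l$ and $\Delta_{n+1}$. We obtain

$$
r_0^k=(1-\Pi)\big(GS(\tilde r^n)+F\big)+O(\eta\vartheta),\qquad 0\le\Pi\le e^{-a(t_k-t_{n+1})}. \tag{16}
$$

Here $\Pi=\prod_{n<l<k}(1-a\alpha_l)$, and $F$ is a weighted average of $-\partial_if(\theta^l)/a$ over $n<l<k$. If $k=n+1$, then $\Pi=1$ and $F$ is irrelevant. As long as $\theta_i^l\in[\vartheta/2,3\vartheta/2]$, (8) gives

$$
2\vartheta/B\le F\le3\vartheta/(8b). \tag{17}
$$

*Waiting for the first refresh.* Take $n=j$. By (15) and Lemma 2,

$$
|\theta_i^k-\vartheta|\le2\delta_j\le\tfrac25\gamma\vartheta,
$$

so (17) applies. Also $S(\tilde r^j)=O(C_0\eta\vartheta)$ by (13).

If $t_k-t_{j+1}\ge1/a$, then (16) gives $r_0^k\ge1.2\,\vartheta/B$ for small $\eta$, since $2(1-e^{-1})>1.26$. Lemma 2 then implies $\vartheta\le B\delta_k$. If instead $t_k-t_{j+1}<1/a$, then (9) gives $\delta_k\ge(1-O(\eta))\delta_j$. Again $\vartheta\le B\delta_k$, now by (13).

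Suppose the first refresh occurs before $\tau$, and let $\delta$ be the tolerance at that time. By (16), $r_0\ge-O(C_0\eta\vartheta)$. Since $\vartheta\le B\delta$, Lemma 2 forces $r_0=\delta+O(\eta\vartheta)$. The upper bound in (17) now gives

$$
\vartheta/B\le\delta\le\vartheta/(2b). \tag{18}
$$

*The next four refreshes.* We claim that the register follows this table, up to errors $O(C_0\eta\vartheta)$.

| Refreshes completed | $(r_1,\dots,r_5)$ | $S(r)$ | $\theta_i-\vartheta$ |
|---|---|---|---|
| 0 | $(-\delta',-\delta',-\delta',\delta',\delta')$ | $0$ | $0$ |
| 1 | $(\delta,-\delta',-\delta',-\delta',\delta')$ | $\delta+7\delta'$ | $\delta$ |
| 2 | $(\delta,\delta,-\delta',-\delta',-\delta')$ | $-\delta-\delta'$ | $2\delta$ |
| 3 | $(-\delta,\delta,\delta,-\delta',-\delta')$ | $-2\delta$ | $\delta$ |
| 4 | $(-\delta,-\delta,\delta,\delta,-\delta')$ | $-\delta-3\delta'$ | $0$ |
| 5 | $(-\delta,-\delta,-\delta,\delta,\delta)$ | $0$ | $-\delta$ |

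Row 1 follows from (15) and (R3). Suppose that one of rows 1–4 holds at time $n<\tau$. Until the next refresh,

$$
|\theta_i^k-\vartheta|\le4\delta\le\tfrac25\gamma\vartheta.
$$

Thus (17) and (18) give $0\le F\le B\delta$. The tabulated value of $S$ has magnitude at least $\delta$; let $\varsigma$ be its sign. Since $G=B+3$, equation (16) yields

$$
\varsigma\,r_0^k\ge2\delta(1-\Pi)-O(\eta\vartheta).
$$

By Lemma 2, this forces $t_k-t_{n+1}<1/a$. The four stages therefore last a total time of at most $8/a$, during which $\delta_k=(1+O(\eta))\delta$ by (9).

The same inequality fixes the sign at the next refresh, so $r_0=\varsigma\delta+O(\eta\vartheta)$ there. Equation (15) and (R3) give the next row.

This proves the first two bounds in (14). The third holds because every register entry has magnitude at most $\max\{\delta',\delta_j\}+O(C_0\eta\vartheta)\le\vartheta$.

*The new cycle.* At $j'$, we have $\vartheta'=\vartheta-\delta+O(\eta\vartheta)$ and $\delta_{j'}=(1+O(\eta))\delta$. By (18),

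$$
\vartheta/2\le\vartheta'\le\vartheta,\qquad \gamma b\,\delta_{j'}\le\vartheta'\le(B-\tfrac12)\delta_{j'},\qquad \delta\le\vartheta'/2.
$$

Five shifts have removed all old register entries, and (R3) resets $r_0$ and $r_\perp$. Each new entry was created as $\pm\delta+O(\eta\vartheta)$. It has since received at most ten errors from (R2) and (R3), each bounded using (10).

None of these error constants involves $C_0$. We can therefore fix $C_0$ to dominate them, and only then choose $\eta$. This establishes (13) at $j'$, with $\delta'=\delta$. ∎

### D. Proof of Theorem 1

Suppose that $\tau<\infty$ on the event of Lemma 2. For each $i\le\iota$, Lemma 3 covers the times up to $\tau$ by consecutive cycles. In the cycle containing $\tau$, (13) and (14) give

$$
\tfrac12\gamma b\,\delta_\tau\le\theta_i^\tau\le(1+\tfrac25\gamma)(1+O(\eta))R_\tau\le(1+\gamma)R_\tau,\qquad |r^{i,\tau}|\le2B\delta_\tau.
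$$

For $j>\iota$ and $k<\tau$, equations (8), (10) and (11), together with $\delta_k\le R_k$, give

$$
|\theta_j^{k+1}-\xi_j^{k+1}|\le(1-\lambda_j\alpha_k)|\theta_j^k-\xi_j^k|+\tfrac12\lambda_j\alpha_kR_k.
$$

Since $R_{k+1}\ge(1-\eta\alpha_k)R_k$, induction yields $|\theta_j^k-\xi_j^k|\le R_k$ for $k\le\tau$. Hence $|\theta_j^\tau|\le(1+\eta)R_\tau$.

All of (10) thus holds at $\tau$, which is a contradiction. So $\tau=\infty$. Equations (8)–(10) now give

$$
\|\theta^k\|_\infty\le2B\delta_k,\qquad \|\nabla f(\theta^k)\|\ge\lambda\theta_1^k\ge\tfrac12\lambda\gamma R(k+1)^{-p}.
$$

These bounds imply (7) for the clipped run.

It remains to remove the clipping. While the clipped tolerance equals $R/b$, no sample is refreshed. For $i\le\iota$, this follows from (18). For $i>\iota$, (R2) keeps the register of size $O(\eta R)$, so the test succeeds by (R1). A larger tolerance makes the same decisions during this period, and afterwards the two tolerances agree. The original and clipped runs therefore coincide on the event of Lemma 2. ∎

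## Appendix C. Proof of Proposition 1

We use the following special case of [4, Theorem 2.2.4]. Let

$$
\theta^{k+1}=\theta^k-\alpha_k(\nabla f(\theta^k)+\zeta^k+e^k),
$$

where $\sum_k\alpha_k^2<\infty$, the $\zeta^k$ are martingale differences, and the $e^k$ are adapted. Let $f$ be $C^3$ near a stationary point $\theta^*$, and let $Q$ project onto the negative eigenspace of its Hessian. Suppose that, almost surely on $\Gamma=\{\theta^k\to\theta^*\}$:

- the $\zeta^k$ and their conditional fourth moments are bounded;
- $\liminf_k\mathbb E[\|Q\zeta^k\|^2\mid\mathcal F_k]>0$, where $\mathcal F_k$ is the history before iteration $k$;
- $\sum_k\|e^k\|^2<\infty$.

Then $\mathbb P(\Gamma)=0$.

Take $\zeta^k=\nabla f_{v^k}(\theta^k)-\nabla f(\theta^k)$, and let $e^k$ be the hypergradient error. The first two conditions follow from bounded sampling, continuity and the hypothesis on the noise.

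For the third, let $\rho=1-\mu/L_h<1$. The first point that passes (3) has a gradient norm no larger than that of the warm start. The extra step multiplies this norm by at most $\rho$.

On $\Gamma$, the parameters are bounded. By (3), so are the stored points. Hence $\|\theta^{k+1}-\theta^k\|\le C\alpha_k$, with a random finite $C$. By Borel–Cantelli, the gap between successive visits to a sample, starting at time $k$, is almost surely at most $C\log(k+2)$.

Let $\varrho_n$ be the lower-level gradient norm of a fixed sample just after its $n$th visit, at time $k_n$. Local Lipschitz continuity in $\theta$ gives

$$
\varrho_{n+1}\le\rho\big(\varrho_n+C\alpha_{k_n}\log(k_n+2)\big).
$$

The forcing term is square summable because $q>1/2$. Convolution with the geometric sequence $(\rho^n)$ preserves square summability, so $\sum_n\varrho_n^2<\infty$.

Finally, $z_i$ is locally Lipschitz and the lower-level error is at most $\varrho_n/\mu$. Summing over the samples gives $\sum_k\|e^k\|^2<\infty$ on $\Gamma$. ∎
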